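# Sampling Noise Removes the Threshold Floor of Event-Based Federated Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-based federated Q-learning, an agent uploads its Q-table only if it differs from the previous upload by more than a threshold $\delta$. The known guarantee pays for this with an error of order $\delta$, which neither more agents nor more rounds reduce. We show that sampling noise can remove this floor. The trigger satisfies detailed balance, so in equilibrium an outdated table has the same law as a fresh one. For the unmodified protocol with $n$ agents and enough local updates, every threshold below the noise radius, apart from a small exceptional set, costs only $\tilde O(\delta/n)$. With a server step-size, and either smooth noise or randomized thresholds, the error after $T$ rounds is $\tilde O(1/\sqrt{nT})$, although the threshold never decreases. Counterexamples show that the restriction to the noise radius and the exceptional set are both necessary.

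## 1. Introduction

The EBQAvg algorithm of Er & Muehlebach (2024) lets a server average the most recent uploads of $n$ agents. Each upload may be off by $\delta$, and their analysis, which assumes exact Bellman updates, contains a term $2\delta$. We ask whether these $n$ errors add up or cancel when the agents learn from samples.

There is good reason to expect a bias. The trigger selects unusual samples, the noise of Q-learning is skewed, and suppressed updates are discarded. The averaged error is also fed back to all agents.

Nevertheless, the errors cancel. A table that is rarely uploaded is also rarely replaced, and the two effects balance exactly. This uses two features of EBQAvg: agents restart from the broadcast in every round, and they compare their result with their own last upload. We prove that the cancellation survives the feedback through the server under explicit conditions, and we show how it can fail without them.

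## 2. Related Work

We first discuss federated Q-learning, then event-based learning, and finally the tools that we borrow.

QAvg is due to Jin et al. (2022). Its sampled versions with scheduled communication have been analyzed with respect to linear speedup (Woo et al., 2023), heterogeneity (Wang et al., 2024) and round complexity (Salgia & Chi, 2024). The closest work is Er & Muehlebach (2024), which combines QAvg with the send-on-delta rule (Miskowicz, 2006).

A fixed threshold also leaves a non-vanishing term in the guarantees for event-based ADMM (Er et al., 2024), event-based sharing of transitions (Ornia & Mazo, 2022) and event-triggered gossip (Zhai et al., 2026). The usual remedies are to shrink the threshold (George & Gurram, 2019; Zhai et al., 2026), to tie it to the progress of the iterates (Chen et al., 2018), or to accumulate what was not sent (Sahu et al., 2021). We use none of these. Yu et al. (2024) study the same trigger for stochastic gradients through a diffusion approximation, which models the noise of reused gradients as centered. We know of no earlier proof that this trigger, with a fixed threshold and no error feedback, leaves no error floor.

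The symmetry argument in Lemma A.1 is the one behind the Metropolis algorithm (Metropolis et al., 1953). That noise can remove the bias of a threshold device is familiar from dithering (Schuchman, 1964), where exactness requires a special noise law. Here the law may be arbitrarily skewed. We also use the maximal inequality of Hardy & Littlewood (1930), an auxiliary noise recursion as in Wainwright (2019), and conditioning on the iterate one mixing time earlier as in Srikant & Ying (2019).

## 3. Problem Formulation

The $n$ environments have a common finite set $\mathcal S\times\mathcal A$ of size $d$, a common mean reward $R$, a discount factor $\gamma\in(0,1)$, and individual kernels $\mathcal P_k$. Throughout, including in the trigger, $|\cdot|$ is the maximum norm. A local update of agent $k$ changes all entries simultaneously by

$$Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\Big[\hat R(s,a)+\gamma\max_{a'}Q(s',a')\Big],\qquad s'\sim\mathcal P_k(\cdot\mid s,a).\tag{1}$$

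Here $\alpha\in(0,1]$, the reward $\hat R$ has mean $R$ and may be deterministic, and each update uses fresh samples. Er & Muehlebach (2024) use the expectation of (1).

The $E$ local updates of agent $k$ in round $t$ define a random map $\Psi^k_t$. These maps are independent, and their laws do not depend on $t$. Every realization satisfies

$$|\Psi^k_t(x)-\Psi^k_t(y)|\le\rho|x-y|,\qquad \rho=(1-\alpha(1-\gamma))^E .\tag{2}$$

We measure the error from the unique fixed point $Q_\circ$ of

$$F(x)=\frac1n\sum_{k=1}^n\mathbb E\,\Psi^k_1(x).$$

This table does not depend on $\delta$, and QAvg with full communication concentrates around it as $n$ grows. For $E=1$ it is the optimal Q-function of the kernel $\frac1n\sum_k\mathcal P_k$.

To compare with the target $Q_*$ of Er & Muehlebach (2024), suppose that the locally optimal tables satisfy $|Q^k_*-Q_*|\le\epsilon$. Let $b=\max_k|\mathbb E\Psi^k_1(Q^k_*)-Q^k_*|$ be the bias of sampled Q-learning itself. Then (2) gives $|Q_\circ-Q_*|\le\rho(|Q_\circ-Q_*|+\epsilon)+b+\epsilon$. For $\rho\le1/2$ this yields $|Q_\circ-Q_*|\le3\epsilon+2b$. This gap is present without any trigger, and we do not address it.

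The noise enters through the distance $D^k(x)=|\Psi^k_1(x)-\Psi^k_2(x)|$ between two independent local runs.

**Assumption 3.1.** There are $\sigma,r,q>0$ such that, for every $k$, each entry of $\Psi^k_1(Q_\circ)$ is $\sigma$-sub-Gaussian about its mean, and $\mathbb P(D^k(Q_\circ)>2r)\ge q$.

We call half the essential supremum of $D^k(Q_\circ)$ the *noise radius* of agent $k$. Any $r$ below all noise radii is admissible for some $q>0$. Let $\nu_x$ be the average over $k$ of the laws of $D^k(x)$, and define

$$L_x(\delta)=\sup_{u>0}\frac{\nu_x([\delta-u,\delta+u])}{2u},\qquad p(\delta)=\nu_{Q_\circ}((\delta,\infty)),\qquad \mathcal B=\{x:|x-Q_\circ|\le r\}.$$

The quantity $L_x(\delta)$ measures how often the trigger is close to a tie.

## 4. Event-Based Federated Q-Learning Algorithm with Samples

Algorithm 1 states the protocol. We write $Q^k_{[t]}$ for the table that the server holds for agent $k$, and $X_t$ for the broadcast. For $\beta=1$ we have $X_t=\bar Q_t$, and the protocol is EBQAvg.

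> **Algorithm 1** EBQAvg with sampled updates
>
> **Require:** threshold $\delta$, server step-size $\beta\in(0,1]$, arbitrary deterministic tables $Q^k_{[0]}$
>
> Set $X_0=\bar Q_0=\frac1n\sum_kQ^k_{[0]}$. For $t=1,\dots,T$:
>
> 1. Each agent computes $Q^k_t=\Psi^k_t(X_{t-1})$.
> 2. If $|Q^k_t-Q^k_{[t-1]}|>\delta$, it uploads and $Q^k_{[t]}=Q^k_t$. Otherwise $Q^k_{[t]}=Q^k_{[t-1]}$.
> 3. The server forms $\bar Q_t=\frac1n\sum_kQ^k_{[t]}$ and broadcasts $X_t=(1-\beta)X_{t-1}+\beta\bar Q_t$.

The *load* of a round is the fraction of agents that upload. By construction,

$$|Q^k_{[t]}-Q^k_t|\le\delta\qquad(t\ge1).\tag{3}$$

In the *randomized variant*, every agent draws its threshold independently in every round, uniformly from $[\delta/2,\delta]$.

## 5. Convergence Analysis

Fix a horizon $T$ and a failure probability $\eta\in(0,1)$, and put

$$\ell=\log(7dT/\eta),\qquad \omega=\sigma\sqrt{2\ell/n}.$$

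For $\beta=1$, treating (3) as a bounded disturbance, as Er & Muehlebach (2024) do, gives with high probability

$$|\bar Q_t-Q_\circ|\le\rho^t|\bar Q_0-Q_\circ|+\frac{\omega+\delta}{1-\rho}.\tag{4}$$

At $\rho=1/2$ this contains their term $2\delta$. Our main result makes the threshold term of lower order than the sampling error $\omega$.

**Theorem 5.1.** *Let $\beta=1$, $n\ge2$ and $\delta>0$, and let Assumption 3.1 hold. With $L=L_{Q_\circ}(\delta)$, suppose that*

$$\Gamma:=(1-\rho)r-\delta>0,\qquad \theta:=\rho\Big(1+\frac{32\,\delta L}{q}\Big)<1,$$

*and that $n$ is large enough for $\omega\le\Gamma/2$. Let $m=2\lceil q^{-1}\log n\rceil$, and let $t_0\ge0$ be the smallest integer with $\rho^{t_0}|\bar Q_0-Q_\circ|\le\Gamma/2$. Then, with probability at least $1-\eta$, for all $t_0\le t\le T$,*

$$|\bar Q_t-Q_\circ|\le B_t:=\theta^{\lfloor(t-t_0)/m\rfloor}\,r+\frac1{1-\theta}\Big(\omega+\frac{2\delta(\ell+2)}{n}\Big).$$

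*On the same event, the load of each round $t_0+m\le t\le T$ is within $\sqrt{\ell/(2n)}+B_t/(2\delta)$ of $p(\delta)$.*

*Proof.* See Appendix A. □

We have $\theta\le1/2$ as soon as

$$E\ge\frac{\log(2+64\,\delta L/q)}{\alpha(1-\gamma)},$$

which differs from the requirement of Er & Muehlebach (2024) only inside the logarithm. Sampled transitions produce discrete noise, so $L$ can be infinite. However, few thresholds are affected, whatever the noise law and the dimension.

**Corollary 5.2.** *Let Assumption 3.1 hold, and let $\rho\le1/4$ and $0<\Delta\le(1-\rho)r$. Then $\theta\le1/2$ for all $\delta\in(0,\Delta)$ outside a set of Lebesgue measure at most $256\rho\Delta/q$.*

*Proof.* See Appendix A. □

A server step-size removes the conditions on $E$ and $n$, and the error then tends to zero with the number of rounds.

**Theorem 5.3.** *Let $n,E\ge1$, let Assumption 3.1 hold, and suppose that $0<\delta<(1-\rho)r$ and $L:=\sup_{x\in\mathcal B}L_x(\delta)<\infty$. Choose $\beta=\frac{4\log T}{(1-\rho)T}$ and $\eta=1/T$. For $T\ge T_0$, with probability at least $1-1/T$,*

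$$|X_T-Q_\circ|\le\frac{3(\sigma+\rho r)}{(1-\rho)^{3/2}}\sqrt{\frac{\ell^3}{q\,nT}}+\frac{C\ell^3}{T}.$$

*The constants $T_0$ and $C$ depend only on $\rho,\sigma,r,q,L,\delta,d$ and $|X_0-Q_\circ|$. The expected load of round $T$ tends to $p(\delta)$ as $T\to\infty$.*

*Proof.* See Appendix B. □

For the randomized variant, the error bounds of both theorems hold with $L=2/\delta$, so no smoothness of the noise is needed (Remark A.4).

## 6. Evaluation on Examples

We examine four settings analytically. The first two satisfy our hypotheses, and the last two show their limits.

**Sampled Transitions:** Let the rewards be deterministic, let $E=1$, and put $V_\circ(s)=\max_aQ_\circ(s,a)$. The noise radius of agent $k$ is $\alpha\gamma/2$ times the largest difference of $V_\circ$ between two possible successors of one state-action pair. If $\delta/(1-\rho)$ is below all these radii, the randomized variant with the step-size of Theorem 5.3 learns the optimal Q-function of the averaged environment at rate $\tilde O(1/\sqrt{nT}+1/T)$.

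**Gaussian Rewards:** Let each observed reward carry independent $\mathcal N(0,\tau^2)$ noise. Isolating the noise of the last local update gives $\Psi^k_1(x)-\Psi^k_2(x)=A+\sqrt2\alpha\tau G$, where $G$ is a standard Gaussian vector independent of $A$. Among intervals of a given length, the centered one has the largest Gaussian measure. This fact and a union bound over the entries give, for all $r,x,\delta$ and $E$,

$$\mathbb P(D^k(x)>2r)\ge\mathbb P\big(\alpha\tau|G_1|>\sqrt2\,r\big)>0,\qquad L_x(\delta)\le\frac{d}{\sqrt\pi\,\alpha\tau}.$$

Hence *every* fixed threshold is covered by Theorem 5.3, and also by Theorem 5.1 once $E$ and $n$ are large. Since $p(\delta)\to0$ as $\delta\to\infty$, the limiting load in Theorem 5.3 can be made arbitrarily small without creating an error floor. The price is a smaller $q$ and therefore slower convergence.

**Small Noise:** Above the noise radius, the floor is real.

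**Proposition 6.1.** *Suppose that $D^k(Q_\circ)\le2r$ almost surely for all $k$, where $r\ge0$, and that $\delta>(1+\rho)r$. For every $n$ and $\beta$ there are initial tables such that, almost surely, no agent ever uploads and $|X_t-Q_\circ|\ge\delta/(1+\rho)-r$ for all $t$.*

*Proof.* See Appendix C. □

For agents with a common noise radius, the range $\delta<(1-\rho)r$ is therefore optimal up to the factor $(1+\rho)/(1-\rho)$. The case $r=0$ shows that the term of order $\delta$ cannot be avoided with exact updates.

**Resonant Thresholds:** Below the noise radius, arbitrarily weak feedback can sustain an error.

**Proposition 6.2.** *Take one state and one action, $\alpha=E=\beta=1$, $\gamma=\rho\le10^{-6}$, and zero initial tables. Let the reward be $0$, $1$ or $4$ with probabilities $0.02$, $0.02$ and $0.96$, and put $w=0.02^2\cdot0.96$. There are absolute constants $c_1,c_2>0$ such that, for each $\delta\in[1,1+\rho w/3]$, with probability at least $1-c_1Te^{-c_2n}$,*

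$$\max\{|\bar Q_t-Q_\circ|,\ |\bar Q_{t+1}-Q_\circ|\}\ge3w/4\qquad\text{for all }3\le t<T.$$

*Proof.* See Appendix C. □

This example satisfies Assumption 3.1 with $\sigma=2$, $r=1.4$ and $q=0.0768$, and it has $\Gamma>0$. Yet for $T=n\to\infty$ the error does not vanish, on an interval of thresholds of length proportional to $\rho$. The linear dependence on $\rho$ in Corollary 5.2 is therefore optimal.

## 7. Discussion and Future Work

With exact updates, the threshold of EBQAvg limits the attainable accuracy. With sampled updates, and under the conditions above, it mainly determines the load and the mixing time. Lemma A.1 also gives a design rule: a trigger that compares the held and the fresh table is unbiased for all noise laws exactly when it is symmetric in the two. The relative rule $|Q^k_t-Q^k_{[t-1]}|>\delta|Q^k_{[t-1]}|$, for example, is not symmetric.

Our results concern accuracy at a fixed threshold. They do not show that EBQAvg needs fewer messages than the best scheduled methods. The optimal dependence on $q$ remains open, as do extensions to sampling along trajectories and to Q-networks, where (2) can fail.

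## A. Proof of Theorem 5.1

We first treat a single trigger decision. We then compare each agent with a copy whose broadcast is frozen.

**Lemma A.1.** *Let $Y,Z$ be independent with common law $\mu$ on $\mathbb R^d$, and let $g$ be measurable with values in $[0,1]$. Put $Y^+=Z$ with probability $g(Y,Z)$, and $Y^+=Y$ otherwise. If $g$ is symmetric, then $Y^+$ has law $\mu$. Conversely, if $\mathbb EY^+=\mathbb EY$ for every two-point law $\mu$, then $g$ is symmetric.*

*Proof.* For bounded measurable $f$,

$$\mathbb Ef(Y^+)-\mathbb Ef(Y)=\mathbb E\big[g(Y,Z)(f(Z)-f(Y))\big].$$

If $g$ is symmetric, exchanging $Y$ and $Z$ reverses the sign of the right-hand side, which therefore vanishes. For the converse, take $\mu$ uniform on $\{y,z\}$. Then $\mathbb EY^+-\mathbb EY=\frac14(z-y)(g(y,z)-g(z,y))$. □

**Definition A.2.** Fix an even $m\ge2$, a round $t\ge m$, a table $x\in\mathcal B$ and a radius $h>0$. For $t-m<i\le t$, let $Z^k_i=\Psi^k_i(x)$. The *frozen copy* of agent $k$ starts from $W^k_{t-m+1}=Z^k_{t-m+1}$. In each later round it uploads and sets $W^k_i=Z^k_i$ if $|Z^k_i-W^k_{i-1}|>\delta$. Otherwise it keeps $W^k_i=W^k_{i-1}$.

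A round $i\in\{t-m+2,\dots,t\}$ is

- a *renewal* if $|\Psi^k_i(Q_\circ)-\Psi^k_{i-1}(Q_\circ)|>2r$;
- a *near tie* if $\big||Z^k_i-W^k_{i-1}|-\delta\big|\le2\rho h$.

Agent $k$ is *good* if it has a renewal and no near tie after its last renewal, and *bad* otherwise. Let $N_t$ be the number of bad agents, and let $\bar W_t=\frac1n\sum_kW^k_t$.

For fixed $x$ and $h$, the objects of agent $k$ depend only on $\Psi^k_{t-m+1},\dots,\Psi^k_t$. They are therefore independent across agents and independent of the rounds up to $t-m$. A new copy is used for each $t$.

**Lemma A.3.** *Let Assumption 3.1 hold and let $\delta<(1-\rho)r$.*

*(i) $W^k_t$ has the law of $\Psi^k_1(x)$, and the copy uploads in round $t$ with probability $\mathbb P(D^k(x)>\delta)$.*

*(ii) $\mathbb EN_t\le n\big(e^{-qm/2}+8\rho hL_x(\delta)/q\big)$, and $\mathbb Ee^{cN_t}\le e^{2c\,\mathbb EN_t}$ for $c\in[0,1]$.*

*(iii) Whenever $X_{t-m},\dots,X_{t-1}$ lie in $\mathcal B$ and within $h$ of $x$, every good agent takes the same decision in round $t$ as its copy, and*

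$$|\bar Q_t-\bar W_t|\le\rho h+2\delta N_t/n.$$

*Proof.* (i) By Lemma A.1 and induction, every $W^k_i$ has the law of $\Psi^k_1(x)$. Since $Z^k_i$ is independent of $W^k_{i-1}$, their distance has the law of $D^k(x)$.

(ii) The renewal events in rounds $t,t-2,\dots,t-m+2$ are independent. Hence there is no renewal with probability at most $(1-q)^{m/2}$.

A bad agent that has a renewal has a near tie in some round $i=t-j$ and no renewal after it. The renewal events in rounds $i+2,i+4,\dots$ are independent of each other and of the near tie. The probability of this case is thus at most

$$\mathbb P\big(|D^k(x)-\delta|\le2\rho h\big)\sum_{j\ge0}(1-q)^{\lfloor j/2\rfloor}=\frac2q\,\mathbb P\big(|D^k(x)-\delta|\le2\rho h\big).$$

The average of the last probability over $k$ is at most $4\rho hL_x(\delta)$, which bounds the mean. The exponential moment follows because $N_t$ is a sum of independent indicators and $e^c-1\le2c$ on $[0,1]$.

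(iii) At a renewal $i$, inequality (2) gives $|Q^k_i-Q^k_{i-1}|>2r-2\rho r>2\delta$. By (3), $|Q^k_i-Q^k_{[i-1]}|>\delta$, so the agent uploads. Since $x\in\mathcal B$, the copy uploads for the same reason.

Throughout the window, $|Q^k_i-Z^k_i|\le\rho h$. If agent and copy hold tables from the same round, the distances that they compare with $\delta$ differ by at most $2\rho h$. Unless there is a near tie, they take the same decision and again hold tables from the same round. By induction from its last renewal, a good agent agrees with its copy in round $t$ and satisfies $|Q^k_{[t]}-W^k_t|\le\rho h$. A bad agent satisfies

$$|Q^k_{[t]}-W^k_t|\le|Q^k_{[t]}-Q^k_t|+|Q^k_t-Z^k_t|+|Z^k_t-W^k_t|\le2\delta+\rho h.$$

Averaging over $k$ completes the proof. □

**Remark A.4.** In the randomized variant, give the copy the same thresholds as the agent, and define a near tie relative to the threshold of its round. The trigger remains symmetric and all thresholds are at most $\delta$. A near tie has probability at most $4\rho h\cdot2/\delta$. Lemma A.3 thus holds with $2/\delta$ in place of $L_x(\delta)$, and with the upload probability averaged over the threshold. The proofs of Theorems 5.1 and 5.3 use the trigger only through (3) and Lemma A.3.

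**Lemma A.5.** *Put $e_t=|X_t-Q_\circ|$ and $\lambda=1-\beta(1-\rho)$. Suppose that tables $\xi_t$ and numbers $z_t$ satisfy, for $t_1<t\le T$,*

$$|\bar Q_t-Q_\circ-\xi_t|\le\rho e_{t-1}+z_t,\qquad |M_t|\le\bar M,\quad\text{where }M_t=\beta\sum_{i=t_1+1}^t(1-\beta)^{t-i}\xi_i .$$

*Then, for these $t$,*

$$e_t\le\lambda^{t-t_1}e_{t_1}+\frac{\bar M}{1-\rho}+\beta\sum_{i=t_1+1}^t\lambda^{t-i}z_i.$$

*Proof.* Let $y_t=X_t-Q_\circ-M_t$, with $M_{t_1}=0$. Then $y_t=(1-\beta)y_{t-1}+\beta(\bar Q_t-Q_\circ-\xi_t)$. Since $e_{t-1}\le|y_{t-1}|+\bar M$, we get $|y_t|\le\lambda|y_{t-1}|+\beta\rho\bar M+\beta z_t$. Iterating this inequality and adding $\bar M$ gives the claim. □

The tables $\xi^\circ_t=\frac1n\sum_k\Psi^k_t(Q_\circ)-Q_\circ$ are independent and centered, with $\sigma/\sqrt n$-sub-Gaussian entries. By (2) and (3),

$$|\bar Q_t-Q_\circ-\xi^\circ_t|\le\rho e_{t-1}+\delta.\tag{5}$$

We can now prove the theorem.

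*Proof of Theorem 5.1.* Except with probability $2dTe^{-\ell}$, we have $|\xi^\circ_t|\le\omega$ for all $t\le T$. Lemma A.5 with $\beta=1$ and (5) then give (4). Hence, for $t_0\le t\le T$,

$$e_t\le\frac\Gamma2+\frac{\delta+\Gamma/2}{1-\rho}\le r.\tag{6}$$

Put $B_\infty=(\omega+2\delta(\ell+2)/n)/(1-\theta)$ and $h_j=\min\{r,\theta^jr+B_\infty\}$. Let block $j$ consist of the rounds $t\le T$ with $\lfloor(t-t_0)/m\rfloor=j$. For each round $t$ in a block $j\ge1$, use Definition A.2 with the deterministic choices $x=Q_\circ$ and $h=h_{j-1}$. Note that $ne^{-qm/2}\le1$. By Lemma A.3(i) and (ii):

- $|\bar W_t-Q_\circ|\le\omega$, except with probability $2de^{-\ell}$;
- $N_t\le2+\ell+16n\rho h_{j-1}L/q$, except with probability $e^{-\ell}$, by Markov's inequality for $e^{N_t}$;
- the load of the copies in round $t$ is within $\sqrt{\ell/(2n)}$ of $p(\delta)$, except with probability $2e^{-\ell}$, by Hoeffding's inequality.

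All these statements and (6) hold together with probability at least $1-7dTe^{-\ell}=1-\eta$.

On this event we show, by induction on $t$, that $e_t\le h_j$ in block $j$. Block $0$ is covered by (6). For $t$ in block $j\ge1$, the rounds $t-m,\dots,t-1$ lie in blocks $j-1$ and $j$, so their errors are at most $h_{j-1}\le r$. Lemma A.3(iii) yields

$$e_t\le\omega+\rho h_{j-1}+\frac{2\delta N_t}{n}\le\theta h_{j-1}+(1-\theta)B_\infty\le\theta^jr+B_\infty=B_t.$$

Together with (6), this closes the induction. The same chain shows that $N_t/n\le B_t/(2\delta)$. Only bad agents can decide differently from their copies, which proves the statement on the load. □

*Proof of Corollary 5.2.* The probability measure $\nu_{Q_\circ}$ does not depend on $\delta$, and $L_{Q_\circ}$ is its Hardy–Littlewood maximal function. For $\Lambda>0$, the open set $\{L_{Q_\circ}>\Lambda\}$ has measure at most $2/\Lambda$. Indeed, each compact subset is covered by finitely many open intervals $J$ with $\nu_{Q_\circ}(J)>\Lambda\cdot\mathrm{length}(J)$, and a minimal subcover contains each point at most twice. If $\theta>1/2$, $\rho\le1/4$ and $\delta<\Delta$, then $L_{Q_\circ}(\delta)>q/(128\rho\Delta)$. Taking this value as $\Lambda$ gives the claim. □

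## B. Proof of Theorem 5.3

Let $m=2\lceil q^{-1}\log T\rceil$, and let $\mathcal F_t$ be generated by the first $t$ rounds. For large $T$ we have $\beta\le1$, $m\le2\ell/q$, $\beta\le2\ell/((1-\rho)T)$ and $\lambda^{T/4}\le1/T$. Since $\omega\le\sigma\sqrt{2\ell}$, no requirement on $T$ below depends on $n$.

*Step 1: the broadcast enters $\mathcal B$ and moves slowly.* Apply Lemma A.5 to (5) with $t_1=0$. We have $\beta^2\sum_{j\ge0}(1-\beta)^{2j}\le\beta$. Hence, except with probability $4dTe^{-\ell}$, both $|\xi^\circ_t|\le\omega$ and $|M_t|\le\omega\sqrt\beta$ hold for all $t\le T$. For large $T$ and $T/4\le t\le T$, this gives

$$e_t\le\frac{e_0}T+\frac{\delta+\omega\sqrt\beta}{1-\rho}\le r.$$

For $T/4\le t<T$, inequality (5) then yields

$$|X_{t+1}-X_t|=\beta|\bar Q_{t+1}-X_t|\le\beta(\omega+\rho r+\delta+r)\le\beta(2r+\omega).$$

*Step 2: freezing.* Put $h=m\beta(2r+\omega)$ and $t_1=\lceil T/4\rceil+m$, so that $t_1\le3T/4$ for large $T$. For $t>t_1$, let $x_t=X_{t-m}$ if this table lies in $\mathcal B$, and $x_t=Q_\circ$ otherwise. Use Definition A.2 with $x=x_t$ and radius $h$, and set $\xi_t=\bar W_t-F(x_t)$. Both $\xi_t$ and $N_t$ are $\mathcal F_t$-measurable.

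For $x\in\mathcal B$, each entry of $\Psi^k_1(x)-\Psi^k_1(Q_\circ)$ lies in $[-\rho r,\rho r]$. By Hoeffding's lemma and Hölder's inequality, the entries of $\Psi^k_1(x)$ are sub-Gaussian about their means with parameter $\sigma'=\sigma+\rho r$. Conditionally on $\mathcal F_{t-m}$, Lemma A.3 therefore shows that $\xi_t$ is centered with $\sigma'/\sqrt n$-sub-Gaussian entries, and that

$$\mathbb E[e^{cN_t}\mid\mathcal F_{t-m}]\le e^{2cn\kappa}\quad(0\le c\le1),\qquad \kappa=\frac1T+\frac{8\rho hL}q .$$

On the event of Step 1 we have $|F(x_t)-Q_\circ|\le\rho(e_{t-1}+h)$. Lemma A.3(iii) thus gives

$$|\bar Q_t-Q_\circ-\xi_t|\le\rho e_{t-1}+2\rho h+2\delta N_t/n.\tag{7}$$

*Step 3: concentration.* Let finitely many $\mathcal F_i$-measurable variables $U_i$ satisfy $\mathbb E[e^{mU_i}\mid\mathcal F_{i-m}]\le e^{mv_i}$ with deterministic $v_i$. Successive conditioning within each residue class modulo $m$, and Hölder's inequality across the $m$ classes, give

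$$\mathbb Ee^{\sum_iU_i}\le e^{\sum_iv_i}.\tag{8}$$

Now let $M_t$ be the sum in Lemma A.5 built from the tables $\xi_i$, $i>t_1$. By (8), its entries are $\sigma'\sqrt{m\beta/n}$-sub-Gaussian. Except with probability $2dTe^{-\ell}$, we therefore have

$$|M_t|\le\bar M:=\sigma'\sqrt{2m\beta\ell/n}\qquad(t_1<t\le T).$$

Applying (8) to $U_i=\lambda^{T-i}N_i/m$ shows that, except with probability $e^{-\ell}$,

$$\sum_{i=t_1+1}^T\lambda^{T-i}N_i\le\frac{2n\kappa}{1-\lambda}+m\ell .$$

*Step 4: conclusion.* The total failure probability is at most $7dTe^{-\ell}=1/T$. Lemma A.5 applied to (7) gives

$$e_T\le\frac{\bar M}{1-\rho}+\frac rT+\frac{2\rho h+4\delta\kappa}{1-\rho}+\frac{2\delta\beta m\ell}{n}.$$

By the bounds on $m$ and $\beta$, the first term is at most $\sqrt8\,\sigma'(1-\rho)^{-3/2}\sqrt{\ell^3/(qnT)}$. The remaining terms are $O(\ell^3/T)$.

Finally, let $h'$ be $h$ plus the error bound of the theorem. On the same event, $X_{T-m},\dots,X_{T-1}$ lie in $\mathcal B$ and within $h'$ of $Q_\circ$. By Lemma A.3 with $x=Q_\circ$ and radius $h'$, the expected load of round $T$ is within $2/T+8\rho h'L/q$ of $p(\delta)$. This quantity tends to zero. □

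## C. Proofs of Propositions 6.1 and 6.2

*Proof of Proposition 6.1.* Each entry of $\Psi^k_1(Q_\circ)$ lies almost surely in an interval of length $2r$. The table $c^k$ of midpoints satisfies $|\Psi^k_t(Q_\circ)-c^k|\le r$ almost surely. Taking expectations and averaging gives $|\bar c-Q_\circ|\le r$ for $\bar c=\frac1n\sum_kc^k$.

Choose a table $v$ with $|v|=\delta/(1+\rho)-r$, with its sign such that $|\bar c+v-Q_\circ|\ge|v|$. Start from $Q^k_{[0]}=c^k+v$. Then, almost surely,

$$|\Psi^k_t(X_0)-Q^k_{[0]}|\le\rho(r+|v|)+r+|v|=\delta .$$

By induction, no agent uploads and $X_t=\bar c+v$ for all $t$. □

*Proof of Proposition 6.2.* Write $\delta=1+\rho c$ with $0\le c\le w/3$, and let $u_t=\bar Q_t-Q_\circ$. With rewards $\hat R^k_t$, the local update is $Q^k_t=\hat R^k_t+\rho\bar Q_{t-1}$. By induction, every fresh or held table lies in $\{0,1,4\}+[0,5\rho]$, and $|u_t|\le5$. Call $Q^k_{[t]}-Q^k_t$ the *residual* of agent $k$. Then

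$$u_t=\rho u_{t-1}+\frac1n\sum_k(\hat R^k_t-R)+\frac1n\sum_k(Q^k_{[t]}-Q^k_t).\tag{9}$$

Let $\zeta=w/100$. We work on the event that, in all rounds $t\le T$, the average reward and the frequency of each reward pattern used below are within $\zeta$ of their expectations. By Hoeffding's inequality, it has probability at least $1-c_1Te^{-c_2n}$.

Call the rewards $0$ and $1$ *low*. If exactly one of $\hat R^k_{t-1},\hat R^k_t$ is low, then $|Q^k_t-Q^k_{t-1}|\ge3-5\rho>2\delta$, so the agent uploads in round $t$. If neither is low, (3) forces $Q^k_{[t]}\in4+[0,5\rho]$. In both cases the residual is at most $5\rho$ in absolute value.

For $t\ge3$, put $v_t=u_{t-1}-u_{t-2}$, so that $|v_t|\le5$. An agent whose pattern $(\hat R^k_{t-2},\hat R^k_{t-1},\hat R^k_t)$ is $(4,\text{low},\text{low})$ has uploaded in round $t-1$. The remaining cases are therefore as follows.

- The patterns $(4,0,0)$ and $(4,1,1)$ have residual at most $5\rho$ in absolute value.
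- The pattern $(4,0,1)$ has probability $w$. The agent is silent exactly when $v_t\le c$, and its residual is then $-1-\rho v_t$.
- The pattern $(4,1,0)$ has probability $w$. The agent is silent exactly when $v_t\ge-c$, and its residual is then $1-\rho v_t$.
- Three low rewards have probability $0.04^3=w/6$, and the residual is at most $1+5\rho$ in absolute value.

Let $\chi_t=\mathbf 1\{v_t>c\}-\mathbf 1\{v_t<-c\}$. Inserting these cases into (9) gives

$$|u_t-w\chi_t|\le10\rho+w/6+4\zeta\le w/4\qquad(3\le t\le T).\tag{10}$$

In round 1, the agents with reward $1$ have residual $-1$ and all others have residual $0$. Hence $u_1\le-0.02+2\zeta+5\rho$. In round 2, only agents with two low rewards can have a residual larger than $5\rho$ in absolute value, so $u_2\ge-0.04^2-2\zeta-10\rho$. It follows that $v_3>c$ and $\chi_3=1$.

Suppose that $\chi_t=\chi_{t+1}=0$ for some $3\le t<T$, and take the first such $t$. Then $t\ge4$ and $\chi_{t-1}\ne0$. By (10), $|v_{t+1}|=|u_t-u_{t-1}|\ge w/2>c$, which contradicts $\chi_{t+1}=0$. Hence one of $\chi_t,\chi_{t+1}$ is always nonzero, and (10) gives the claim. □
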